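# LPnP: Minimax-Optimal Camera Position Estimator for the Perspective-n-Point Problem with Lens Elimination

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consistent solvers for the Perspective-n-Point (PnP) problem assume an exactly calibrated camera, but calibration errors do not average out as more points are taken from one image. We ask what can still be estimated when the lens is an unknown smooth warp, possibly large and without symmetry. The orientation is then lost. We show that the position has minimax root-mean-square error of order $1/\rho$, where $\rho$ is an explicit measure of the roughness of inverse depth as a function of viewing direction. This holds for every $n$ and every point configuration whose roughness is not concentrated around one ray. An estimator named *LPnP* attains the bound in $O(n\log n)$ operations. For lenses of Sobolev smoothness $s\ge3$, the optimal rate is $n^{-1/2}$ for a point cloud, $n^{-1/2+1/(4s)}$ for a scene with an occluding edge, and $n^{-1/2+3/(4s)}$ for a scene with only creases. For a smooth surface, consistent estimation is impossible.

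## I. Introduction

The PnP problem asks for the pose of a camera from $n$ known 3D points and their noisy images. Zeng et al. [1] observed that one image may supply thousands of points, and constructed the solver CPnP, whose error tends to zero at rate $n^{-1/2}$.

In this limit the image stays fixed while the points become denser. Every point is seen through the same lens, so any distortion left after calibration is shared by neighbouring points and eventually outweighs the averaged noise. The same is true of refraction by a thin cover glass, to the extent that it acts as a smooth warp of the image. It is therefore natural to ask *which part of the consistency in [1] survives when the lens is not known exactly*.

The orientation does not survive, because a rotation of the camera is itself a smooth warp of the image. A translation, however, moves each image point in proportion to its inverse depth. A lens can imitate this motion only as far as inverse depth is a smooth function of viewing direction. We turn this observation into matching upper and lower bounds for the full nonlinear problem.

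The contributions are the following.

(*i*) We determine the minimax error of the camera position under an unknown lens, up to constant factors, for a fixed configuration of finitely many points. The lower bound needs only an arbitrarily small calibration error. The upper bound allows a large one, and is attained in near-linear time.

(*ii*) We evaluate this error for typical scenes. In particular, the corner between two walls suffices to locate a camera with an unknown lens from one image. On scenes made of smooth surfaces meeting in edges or creases, the rate $n^{-1/2}$ is unattainable.

## II. Related Works

Bias elimination [1] has been extended to points and lines, with asymptotic efficiency [2], and to noisy triangulated points [3]. A certifiable solver for the maximum likelihood problem is given in [4]. These results take the calibration as known.

Camposeco et al. [5] and Pan et al. [6] estimate pose without a parametric distortion model, for radially symmetric lenses. The second work is the closest to ours in vision: it replaces the distortion model by a smoothness penalty, as we do. Cameras without symmetry are usually calibrated from several views of a target [7], [8]. We know of no convergence rate or minimax lower bound in this literature. The idea that parallax at depth discontinuities separates translation from rotation goes back to [9], [10].

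The linearization of our problem is a partially linear regression. There, minimax estimation follows from the modulus of continuity [11], and Armstrong et al. [12] obtain finite-sample near-optimal estimators by penalized regression of the covariate on the nuisance variables. In spatial statistics, estimability of a slope is likewise governed by the roughness of the covariate [13], [14]. Our quantity $\rho$ is the one this linear theory suggests. That theory does not apply here, because the unknown position sits inside the unknown function.

In this respect our model is an index model [15], [16]. Classical root-$n$ results for such models use covariates that vary along the level sets of the index. An opaque scene has one point on each ray and violates this condition. Our iteration borrows the idea of alternately refining an index and a weighting from [16], and the use of successively finer finite nets from Le Cam [17].

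## III. Problem Formulation

**Notations:** A superscript $o$ marks a true value. We write $|\cdot|$ for the Euclidean norm, also of an $n$-tuple of vectors, and $\|\cdot\|_k$ for the norm of the Sobolev space $H^k(\mathbb R^2)$, so that $\|\cdot\|_0$ is the $L^2$ norm. For a tuple $y=(y_i)$, put $f(y)=(f(y_i))$. For $\delta\in\mathbb R^3$, put $\delta_{12}=(\delta_1,\delta_2)$.

Fix an integer $s\ge3$ and a number $M\ge2$. The points $p_1,\dots,p_n\in\mathbb R^3$ are known and nonrandom. The camera position lies in a cube, which we scale to be $\mathcal C=[0,1]^3$. Seen from $c\in\mathcal C$, point $i$ has inverse depth and viewing direction
$$
h_i(c)=\frac1{(p_i-c)_3},\qquad y_i(c)=h_i(c)\,(p_i-c)_{12}.
$$
Write $h^o=h(c^o)$ and $y^o=y(c^o)$. The observations are
$$
q_i=\psi^o(y_i^o)+\epsilon_i,\qquad i=1,\dots,n. \tag{1}
$$
The unknown map $\psi^o$ sends directions to pixels, and we call it the *lens*. It combines the rotation, the intrinsic matrix and the distortion. A change of rotation can be cancelled by a change of distortion, so only $c^o$ is to be estimated.

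**Assumption 1.** The noise $\epsilon\in\mathbb R^{2n}$ is centered Gaussian with covariance at most $\sigma^2I$, where the bound $\sigma>0$ is known.

For $A\ge1$, define
$$
\mathcal D_A=\{\varphi:\mathbb R^2\to\mathbb R^2:\ \|\varphi-\mathrm{id}\|_s\le A,\ \det D\varphi\ge1/A\}.
$$

**Assumption 2.** For all $i$ and $c\in\mathcal C$, we have $0<h_i(c)\le M$ and $|y_i(c)|\le M/2$. The lens belongs to
$$
\mathcal L=\{\psi\in\mathcal D_M:\ \psi(x)=x\text{ for }|x|\ge M\}.
$$

The first part keeps the scene in front of the cube. The second part is mild. Every smooth orientation-preserving embedding of a closed disc extends to a compactly supported diffeomorphism of the plane [18], which lies in $\mathcal L$ when $M$ is large.

## IV. Lens Elimination: A Minimax-Optimal Position Estimate

We first define the roughness of a scene. We then construct the estimator and state the two bounds.

### A. Roughness of a Scene

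For $\delta=c'-c$, direct calculation gives the exact identities
$$
y_i(c')-y_i(c)=h_i(c')\big(\delta_3y_i(c)-\delta_{12}\big)=h_i(c)\big(\delta_3y_i(c')-\delta_{12}\big). \tag{2}
$$
To measure how hard it is to explain a displacement by a smooth warp plus noise, define for a tuple $u$ of scalars or vectors and $\lambda>0$
$$
N_{y,\lambda}(u)^2=\min_{f\in H^s}\ \|f\|_s^2+\lambda^2|u-f(y)|^2. \tag{3}
$$
This is a norm in $u$. For $\lambda\le\lambda'$,
$$
N_{y,\lambda}\le N_{y,\lambda'}\le(\lambda'/\lambda)N_{y,\lambda},\qquad N_{y,\lambda}(u)\le\lambda|u|. \tag{4}
$$
The *roughness* of the scene is
$$
\rho_\lambda(c)=1+N_{y(c),\lambda}(h(c)),\qquad \rho=\rho_{1/\sigma}(c^o).
$$
If $G$ is the Gram matrix at $y^o$ of the reproducing kernel of $H^s$, a Matérn kernel, then
$$
\rho=1+\sqrt{h^{o\top}(G+\sigma^2I)^{-1}h^o}.
$$

Motion along a ray produces no parallax on that ray, so roughness near a single ray cannot be expected to control all three coordinates. Fix $r>0$ and $B\ge1$. For $x\in\mathbb R^2$, let $\rho^x_\lambda(c^o)$ be the roughness after deleting the points with $|y_i^o-x|<r$.

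**Assumption 3.** We have $\rho_\lambda(c^o)\le B\rho_\lambda^x(c^o)$ for all $x\in\mathbb R^2$ and $0<\lambda\le1/\sigma$.

This takes the place of the exclusion of critical sets in [1]. It requires no sampling model. Section V verifies it for typical scenes.

Unless stated otherwise, constants $C$ depend only on $s,M,r,B$. They do not depend on $n$, $\sigma$, $\lambda$ or the points.

### B. Lens Elimination

We use (3) as a loss, since it discounts smooth residuals. Two obstacles remain.

First, the lens may be far from the identity, and $\mathcal L$ has no fine finite nets in $H^s$. It does have finite nets in $L^2$. Magnifying the image by a factor $m$ multiplies the $L^2$ norm of the $s$-th derivatives of a warp by $m^{2-s}$. After magnification, a fixed finite set $\Psi\subset\mathcal L$ therefore approximates every lens up to a warp that is small in $H^s$ (Lemma 4). The loss absorbs this remaining warp, so $\Psi$ need not grow with $n$. The candidate images are
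$$
z(c,\psi)=m\,\psi(y(c)).
$$

Second, the loss depends on the unknown noise-free image. We use the current estimate in its place and increase $\lambda$ gradually. Two images that are close in the norm (3) define equivalent norms (Lemma 2), so each stage provides a valid loss for the next.

For computation, let $Q_{y,\lambda}$ be defined as in (3), with $f$ restricted to tensor-product splines of degree $s$ on the uniform grid of spacing $(1+\lambda\sqrt n)^{-1/(s-1)}$. We keep only the B-splines whose supports meet the disc of radius $mM+1$.

### C. Annealed Least-Squares Iteration

The constants $\kappa,m,\Lambda$ and the set $\Psi$ depend only on $s,M,r,B$. They are chosen in Appendix B. The algorithm is not given $\rho$.

**Algorithm 1 (LPnP).**

*Input:* the pairs $(p_i,q_i)$ and the noise bound $\sigma$. *Output:* the estimate $\hat c$.

1. Put $\lambda_k=2^k\kappa/(4mM\sqrt n)$. Let $K$ be the largest $k\ge1$ with $\lambda_k\le1/\sigma$, or $K=0$ if there is none.
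2. Fix any $(c_0,\psi_0)\in\mathcal C\times\Psi$. Put $z_0=z(c_0,\psi_0)$ and $\hat\rho_0=1$.
3. For $k=1,\dots,K$:
   - Put $\hat\rho_k=\max\{\hat\rho_{k-1},\,1+Q_{y(c_{k-1}),\lambda_k}(h(c_{k-1}))\}$.
   - Let $\eta_k$ be the largest power of $1/2$ not exceeding $1/(\Lambda\hat\rho_k)$.
   - Among $\psi\in\Psi$ and $c\in\mathcal C\cap\eta_k\mathbb Z^3$ with $|c-c_{k-1}|\le\Lambda/\hat\rho_k$, choose $(c_k,\psi_k)$ minimizing $Q_{z_{k-1},\lambda_k}(mq-z(c,\psi))$.
   - Put $z_k=z(c_k,\psi_k)$.
4. Return $\hat c=c_K$.

**Theorem 1.** *Under Assumptions 1–3, for every $n$,*
$$
\big(\mathbb E|\hat c-c^o|^2\big)^{1/2}\le C/\rho.
$$
*For fixed $\sigma$, the algorithm uses $O(n\log n)$ arithmetic operations and evaluations of the fixed maps in $\Psi$.*

The proof is in Appendices A and B.

### D. A Matching Lower Bound

**Theorem 2.** *Let the points satisfy Assumption 2, let $c^o\in\mathcal C$, and let the noise be $\mathcal N(0,\sigma^2I)$. There is $a_0=a_0(s,M,r)>0$ such that the following holds for each $a\in(0,a_0]$. There are $c'\in\mathcal C$ with $|c'-c^o|=a/\rho$ and $\psi\in\mathcal L$ with $\|\psi-\mathrm{id}\|_s\le Ca$ such that every estimator of position has root-mean-square error at least $a/(4\rho)$ under one of the cameras $(c^o,\psi)$ and $(c',\mathrm{id})$.*

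*Moreover, $\rho/C\le\rho_{1/\sigma}(c')\le C\rho$. If Assumption 3 holds at $c^o$, then it holds at $c'$ with constants $(r/2,CB)$.*

The proof is in Appendix C. By the last statement, Theorem 1 with these relaxed constants covers both cameras. In this sense $1/\rho$ is the minimax error of the given scene. Along a sequence of scenes satisfying the assumptions with fixed constants, this error tends to zero if and only if $\rho\to\infty$.

## V. Rates for Typical Scenes

Fix $\sigma$ and let $n\to\infty$ under Assumptions 1 and 2. Suppose the $y_i^o$ *sample evenly* a fixed axis-parallel square $\Omega$. This means that they lie in $\Omega$, and that every axis-parallel subsquare of side $b\ge n^{-1/4}$ contains between $nb^2/B_0$ and $B_0nb^2$ of them. A pixel grid is an example. Consider four kinds of scene.

- **Cloud.** For fixed $\bar h$ and $g>0$, the points with $h_i^o\ge\bar h+g$ sample $\Omega$ evenly, and so do those with $h_i^o\le\bar h-g$.
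- **Edge ($j=0$) or crease ($j=1$).** Here $h_i^o=H(y_i^o)$ for a fixed, bounded, compactly supported function $H$. Off a finite union $\Gamma$ of compact $C^1$ arcs, $H$ is $C^s$ with bounded derivatives. If $j=1$, then $H$ is also Lipschitz. Some closed disc in $\Omega$ meets $\Gamma$ in a single regular arc that cuts it in two. On the two sides, $H$ agrees with functions $H_\pm$ that are $C^s$ on the disc, and whose Taylor polynomials of degree $j$ differ at every point of that arc.
- **Smooth surface.** Here $h_i^o=H(y_i^o)$ for a fixed $H$ with $\|H\|_s<\infty$.

The inverse depth of a plane is affine in $y$. Thus two walls meeting in a corner form a crease, and a box in front of a wall forms an edge.

**Theorem 3.** *For each of these scenes and all large $n$, Assumption 3 holds with $r,B$ independent of $n$, and the minimax error has the following order.*

| Scene | Order of $1/\rho$ | For $s=3$ |
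|---|---|---|
| Cloud | $n^{-1/2}$ | $n^{-1/2}$ |
| Edge | $n^{-1/2+1/(4s)}$ | $n^{-5/12}$ |
| Crease | $n^{-1/2+3/(4s)}$ | $n^{-1/4}$ |
| Smooth surface | $1$ | $1$ |

The proof is in Appendix D. For a cloud, ignorance of the lens leaves the rate of [1] unchanged. For the other scenes, Theorem 2 shows that any fixed amount of calibration uncertainty makes that rate unattainable.

## VI. Conclusion

When the lens is unknown, dense features determine the camera position to an accuracy set by the roughness of the scene, and LPnP attains this accuracy in near-linear time.

The results are theoretical, and we report no experiments. The constants are not optimized, and the set $\Psi$ can be very large. The estimator uses $s$ and the bounds $M,r,B,\sigma$. As in [1], the points are treated as given, so the lower bound does not account for information carried by which points are visible.

## Appendix A. Auxiliary Lemmas

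We use the following standard facts in dimension two [19].

- $\sup|f|+\sup|Df|\le C\|f\|_s$.
- $\|fg\|_k\le C\|f\|_k\|g\|_{s-1}$ for $0\le k\le s-1$.
- If $F$ is smooth, $F(0)=0$, $k\ge2$ and $\|f\|_k\le A$, then $\|F\circ f\|_k\le C_{F,A}\|f\|_k$.

Let $g$ be smooth and bounded with bounded derivatives, and let $F$ be smooth and compactly supported with $F(0)=0$. Replacing the minimizer $f$ in (3) by $gf$ or $F\circ f$ gives
$$
N_{y,\lambda}(g(y)u)\le C_gN_{y,\lambda}(u), \tag{5}
$$
$$
N_{y,\lambda}(F(u))\le C_{F,A}N_{y,\lambda}(u)\quad\text{if }N_{y,\lambda}(u)\le A. \tag{6}
$$
Fix a smooth cutoff $\chi$ equal to one for $|x|\le M/2$ and zero for $|x|\ge M$.

The first lemma is standard (compare [20]). We include a proof to display the uniformity.

**Lemma 1.** *Let $\varphi,\varphi'\in\mathcal D_A$. Then $\varphi$ is a $C$-bi-Lipschitz diffeomorphism, $\|f\circ\varphi\|_s\le C\|f\|_s$, and $\varphi^{-1},\varphi\circ\varphi'\in\mathcal D_C$, where $C=C(s,A)$.*

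*Proof.* The map $\varphi$ is a proper local diffeomorphism of the plane, hence a diffeomorphism. By Cramer's rule and the facts above, $D\varphi-I$ and $(D\varphi)^{-1}-I$ are bounded uniformly and in $H^{s-1}$. By change of variables, composition with $\varphi^{\pm1}$ is bounded on $L^2$. The formulas
$$
D(f\circ\varphi)=(Df\circ\varphi)D\varphi,\qquad D(f\circ\varphi^{-1})=\big(Df\,(D\varphi)^{-1}\big)\circ\varphi^{-1}
$$
carry boundedness from $H^k$ to $H^{k+1}$ for $k\le s-1$. Finally,
$$
\varphi^{-1}-\mathrm{id}=-(\varphi-\mathrm{id})\circ\varphi^{-1},\qquad
\varphi\circ\varphi'-\mathrm{id}=(\varphi-\mathrm{id})\circ\varphi'+(\varphi'-\mathrm{id}).\qquad\blacksquare
$$

Call a tuple $y'$ *$(A,\lambda)$-related* to $y$ if $\lambda|y'-\varphi(y)|\le A$ for some $\varphi\in\mathcal D_A$. By Lemma 1, this relation is symmetric up to enlarging $A$.

**Lemma 2.** *(a) If $y'$ is $(A,\lambda)$-related to $y$, then $N_{y,\lambda}(y'-y)\le2A$, and the norms $N_{y,\lambda}$ and $N_{y',\lambda}$ agree within a factor $C(s,A)$.*

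*(b) There is $\kappa=\kappa(s)\in(0,1]$ with the following property. If $t=N_{y,\lambda}(y'-y)\le\kappa$, then $y'=\varphi(y)+e$ with $\varphi\in\mathcal D_2$, $\|\varphi-\mathrm{id}\|_s\le t$ and $\lambda|e|\le t$.*

*Proof.* (a) For the first claim, use $\varphi-\mathrm{id}$ in (3). For the second, every $f$ satisfies $\|f\circ\varphi\|_s\le C\|f\|_s$ and
$$
\lambda|u-f(\varphi(y))|\le\lambda|u-f(y')|+A\sup|Df|.
$$
Hence $N_{y,\lambda}\le CN_{y',\lambda}$. Symmetry gives the reverse inequality.

(b) Take $\varphi=\mathrm{id}+f$, where $f$ is the minimizer in (3). For small $\kappa$, the bound $\sup|Df|\le C\kappa$ gives $\det D\varphi\ge1/2$. ∎

The next lemma links roughness to geometry. A short translation can be imitated by a lens, and a translation that can be imitated must be short.

**Lemma 3.** *The following hold for $c,c'\in\mathcal C$, with constants that also depend on $A$.*

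*(a) If $|c'-c|\rho_\lambda(c)\le A$, then*
$$
N_{y(c),\lambda}(h(c'))\le C\rho_\lambda(c),\qquad
N_{y(c),\lambda}(y(c')-y(c))\le C|c'-c|\rho_\lambda(c).
$$

*(b) If $\lambda\le1/\sigma$ and $y(c)$ is $(A,\lambda)$-related to $y^o$, then*
$$
|c-c^o|\le C/\rho_\lambda(c^o),\qquad C^{-1}\le\rho_\lambda(c)/\rho_\lambda(c^o)\le C.
$$

*Proof.* (a) Put $\delta=c'-c$. Assumption 2, applied at both positions, gives
$$
1-\delta_3h_i(c)=h_i(c)/h_i(c')\in[(1+M)^{-1},\,1+M]. \tag{7}
$$
Thus $\delta_3h(c')=F(\delta_3h(c))$, where $F$ is a fixed smooth, compactly supported function equal to $t/(1-t)$ on $[-M,M/(1+M)]$. If $\delta_3\ne0$, the first bound follows from (6) after division by $|\delta_3|$. If $\delta_3=0$, then $h(c')=h(c)$. The second bound follows from (2) and (5), using the multiplier $\chi(x)(\delta_3x-\delta_{12})$, whose derivatives are $O(|\delta|)$.

(b) Assume $c\ne c^o$. Put $\delta=c-c^o$, $v=\delta/|\delta|$ and $\ell(x)=v_3x-v_{12}$.

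If $|v_3|\le1/(2M)$, then $|\ell(y_i^o)|\ge1/2$ for all $i$, and we choose $x_0$ arbitrarily. Otherwise put $x_0=v_{12}/v_3$, so that $|\ell(x)|\ge|x-x_0|/(2M)$. Let $I=\{i:|y_i^o-x_0|\ge r\}$. By (2) and (7), in both cases
$$
|\ell(y_i(c))|\ge\gamma:=\frac{\min\{1/2,\ r/(2M)\}}{1+M}\qquad(i\in I).
$$
Fix a smooth map $V:\mathbb R^2\to\mathbb R^2$ with $V(x)=x/|x|^2$ for $|x|\ge\gamma$. The map $g=\chi\cdot(V\circ\ell)$ and its derivatives are bounded uniformly in $v$. Define
$$
u_i=g(y_i(c))^\top\big(y_i(c)-y_i^o\big).
$$
Symmetry of the relation, Lemma 2(a) and (5) give $N_{y(c),\lambda}(u)\le C$, and hence $N_{y^o,\lambda}(u)\le C$. By (2), $u_i=|\delta|h_i^o$ for $i\in I$. Deleting points cannot increase (3), so
$$
|\delta|\big(\rho_\lambda^{x_0}(c^o)-1\big)\le C.
$$
Since $|\delta|\le\sqrt3$, Assumption 3 yields $|\delta|\rho_\lambda(c^o)\le C$.

Part (a) and Lemma 2(a) now give $\rho_\lambda(c)\le C\rho_\lambda(c^o)$. Consequently $|\delta|\rho_\lambda(c)\le C$. Applying part (a) and Lemma 2(a) with the two positions exchanged gives the reverse inequality. ∎

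Write $z^o=z(c^o,\psi^o)$, so that $mq=z^o+m\epsilon$.

**Lemma 4.** *For every $\tau>0$ there are $m\ge1$, $a\in(0,1]$, $A_0$ and a finite set $\Psi\subset\mathcal L$, depending only on $s,M,\tau$, such that the following hold for all $\lambda>0$.*

*(a) Some $\psi_*\in\Psi$, depending only on $\psi^o$, satisfies $N_{z^o,\lambda}(z(c,\psi_*)-z^o)\le\tau$ whenever $|c-c^o|\le a/\rho_\lambda(c^o)$.*

*(b) If $\psi\in\mathcal L$ and $N_{z^o,\lambda}(z(c,\psi)-z^o)\le\kappa$, then $y(c)$ is $(A_0,\lambda)$-related to $y^o$.*

*Proof.* (a) By Rellich's theorem, $\mathcal L$ has a finite $a$-net $\Psi\subset\mathcal L$ in the $L^2$ distance. Choose $\psi_*\in\Psi$ with $\|\psi_*-\psi^o\|_0\le a$. For small $a$, Lemmas 3(a) and 2(b) give
$$
y(c)=\varphi(y^o)+e,\qquad \varphi\in\mathcal D_2,\qquad \|\varphi-\mathrm{id}\|_s+\lambda|e|\le Ca.
$$
Put $w=\psi_*\circ\varphi\circ(\psi^o)^{-1}-\mathrm{id}$. By Lemma 1,
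$$
\|w\|_s\le C,\qquad \|w\|_0\le C\|\psi_*\circ\varphi-\psi^o\|_0\le Ca.
$$
The magnified warp $w_m(x)=mw(x/m)$ satisfies
$$
\|w_m\|_s\le C\big(\|w_m\|_0+\|D^sw_m\|_0\big)\le C(m^2a+m^{2-s}).
$$
Its residual satisfies
$$
\lambda|z(c,\psi_*)-z^o-w_m(z^o)|=\lambda m|\psi_*(y(c))-\psi_*(\varphi(y^o))|\le Cma.
$$
These constants depend only on $s$ and $M$. Since $s>2$, we may choose first $m$ large and then $a$ small to make the sum of the last two bounds at most $\tau$.

(b) By Lemma 2(b), $z(c,\psi)=\varphi(z^o)+e$ with $\varphi\in\mathcal D_2$ and $\lambda|e|\le1$. The map $\tilde\varphi(x)=\varphi(mx)/m$ lies in $\mathcal D_{C(s,m)}$. By Lemma 1, $\psi^{-1}\circ\tilde\varphi\circ\psi^o$ establishes the relation. ∎

**Lemma 5.** *For tuples $y$ in the disc of radius $mM$, the function $Q_{y,\lambda}^2$ is a quadratic form, and*
$$
N_{y,\lambda}\le Q_{y,\lambda}\le C(s)N_{y,\lambda},\qquad Q_{y,\lambda}(u)\le\lambda|u|.
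$$
*For fixed $s,m,M$, it can be evaluated in $O(n+\lambda^2n)$ operations.*

*Proof.* The splines form a linear subspace of $H^s$. This gives the quadratic form, the first inequality and the last.

Let $b=(1+\lambda\sqrt n)^{-1/(s-1)}$. We use the standard local B-spline quasi-interpolant $S$, in which each coefficient depends only on the function's values on the corresponding support [21]. It reproduces polynomials of degree less than $s$ and satisfies
$$
\|Sf\|_s\le C(s)\|f\|_s,\qquad \sup|f-Sf|\le C(s)b^{s-1}\|f\|_s.
$$
Cut off the minimizer in (3) between the radii $mM$ and $mM+1$, which increases its norm by at most a factor $C(s)$, and then apply $S$. Since $\lambda\sqrt n\,b^{s-1}\le1$, this gives $Q_{y,\lambda}\le C(s)N_{y,\lambda}$.

The normal equations take $O(n+b^{-2})$ operations to assemble. They have $O(b^{-2})$ unknowns and bandwidth $O(b^{-1})$. Banded elimination costs $O(b^{-4})$, which is $O(1+\lambda^2n)$ because $s\ge3$. ∎

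## Appendix B. Proof of Theorem 1

**Constants.** Take $\kappa$ from Lemma 2. By Lemmas 2 and 5, there is $L=L(s)\ge1$, independent of $m$, such that every candidate image $z$ satisfies
$$
N_{z^o,\lambda}(z-z^o)\le\kappa\quad\Longrightarrow\quad L^{-1}N_{z^o,\lambda}\le Q_{z,\lambda}\le LN_{z^o,\lambda}. \tag{8}
$$
Put $\tau=\kappa/(10L^2)$ and take $m,a,\Psi$ from Lemma 4. Abbreviate $N_k=N_{z^o,\lambda_k}$ and $\rho_k=\rho_{\lambda_k}(c^o)$.

By Lemmas 4(b), 3(b) and 5, there is $C_*\ge1$ with the following property. For $1\le k\le K$, the inequality $N_k(z(c,\psi)-z^o)\le\kappa$ implies
$$
|c-c^o|\le\frac{C_*}{\rho_k},\qquad
\frac{\rho_k}{C_*}\le1+Q_{y(c),\lambda_k}(h(c))\le C_*\rho_k. \tag{9}
$$
Set $\Lambda=2C_*^2/a$.

If $K=0$, then $\rho\le1+M\sqrt n/\sigma\le2$ and the error bound is trivial. Assume $K\ge1$. Then $1/2<\sigma\lambda_K\le1$, and (4) gives
$$
\rho_k\ge2^{-(K-k)-1}\rho. \tag{10}
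$$

**Noise events.** Put $\mathcal S_0=\{z_0\}$. For $k\ge1$, let $\mathcal S_k$ consist of the images $z(c,\psi)$ with $\psi\in\Psi$ and $c\in\mathcal C$ such that

- $|c-c^o|\le2\Lambda C_*/\rho_k$, and
- $c$ lies on a dyadic grid of mesh at least $1/(2\Lambda C_*\rho_k)$.

These sets are nonrandom. Since dyadic grids are nested, each has at most $C$ elements.

Let $\langle\cdot,\cdot\rangle_Q$ denote the inner product of a norm $Q$. Let $E_k$ be the event that
$$
m|\langle\epsilon,v\rangle_Q|\le\tau Q(v)
$$
for all $Q=Q_{z,\lambda_k}$ with $z\in\mathcal S_{k-1}$ and all $v\in\mathcal S_k-\mathcal S_k$. The matrix $W$ of $Q^2$ satisfies $0\preceq W\preceq\lambda_k^2I$. Hence
$$
\operatorname{Var}\langle\epsilon,v\rangle_Q\le\sigma^2v^\top W^2v\le\sigma^2\lambda_k^2Q(v)^2.
$$
The Gaussian tail bound and a union bound give
$$
\mathbb P(E_k\text{ fails})\le C\exp(-4^{K-k}/C). \tag{11}
$$

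**Induction.** We claim that on $E_1\cap\dots\cap E_k$,
$$
z_k\in\mathcal S_k,\qquad N_k(z_k-z^o)\le\kappa/2. \tag{12}
$$
Every lens preserves the disc of radius $M$. Thus $|z_0-z^o|\le2mM\sqrt n$, and (4) proves the claim for $k=0$.

Suppose (12) holds at all stages before $k$. By (4), $N_k(z_{k-1}-z^o)\le\kappa$. Apply (9) at this and all earlier stages. Since $\rho_k$ is nondecreasing in $k$, we obtain
$$
|c_{k-1}-c^o|\le C_*/\rho_k,\qquad \rho_k/C_*\le\hat\rho_k\le C_*\rho_k. \tag{13}
$$
It follows that all candidate images at stage $k$ belong to $\mathcal S_k$.

Let $c_*$ be a point of $\mathcal C\cap\eta_k\mathbb Z^3$ nearest to $c^o$. Then
$$
|c_*-c^o|\le\eta_k\le a/\rho_k,\qquad |c_*-c_{k-1}|\le2C_*/\rho_k\le\Lambda/\hat\rho_k.
$$
So $z_*=z(c_*,\psi_*)$ is a candidate, and $N_k(z_*-z^o)\le\tau$ by Lemma 4(a).

Put $Q=Q_{z_{k-1},\lambda_k}$ and $v=z_k-z_*$. Expand the inequality $Q(mq-z_k)^2\le Q(mq-z_*)^2$. On $E_k$, using (8), this gives
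$$
Q(v)^2\le2\langle z^o-z_*,v\rangle_Q+2m\langle\epsilon,v\rangle_Q\le4L\tau Q(v).
$$
Therefore $N_k(z_k-z^o)\le4L^2\tau+\tau\le\kappa/2$, which proves (12).

**Risk.** If all the events hold, then (9), (10) and (12) give $|\hat c-c^o|\le2C_*/\rho$.

Otherwise, let $k=K-j$ be the first stage whose event fails. The bounds (13) still hold at this stage. Since $\hat\rho_l$ is nondecreasing in $l$, each of the remaining $j+1$ steps has length at most $\Lambda C_*/\rho_k$. By (10),
$$
|\hat c-c^o|\le C(j+1)2^j/\rho.
$$
Together with (11), this yields
$$
\mathbb E|\hat c-c^o|^2\le\frac C{\rho^2}\Big(1+\sum_{j\ge0}(j+1)^24^je^{-4^j/C}\Big)\le\frac{C'}{\rho^2}.
$$

**Cost.** Each stage has at most $(4\Lambda^2+1)^3|\Psi|$ candidates. For fixed $\sigma$, there are $O(\log n)$ stages, and each costs $O(n)$ by Lemma 5. ∎

## Appendix C. Proof of Theorem 2

Let $f$ be the minimizer defining $N_{y^o,1/\sigma}(h^o)$. Then $\|f\|_s\le\rho$ and $|h^o-f(y^o)|\le\sigma\rho$. For $a\le1/2$, choose the sign in $\delta=(\pm a/\rho,0,0)$ so that $c'=c^o+\delta\in\mathcal C$. We have
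$$
h(c')=h^o,\qquad y_i(c')=y_i^o-h_i^o\delta_{12}.
$$
Define $\psi=\mathrm{id}-\chi f\,\delta_{12}$. Then $\|\psi-\mathrm{id}\|_s\le Ca$, so $\psi\in\mathcal L$ when $a_0$ is small. Moreover,
$$
|\psi(y^o)-y(c')|=|\delta|\,|h^o-f(y^o)|\le a\sigma. \tag{14}
$$
By Pinsker's inequality, the laws of $q$ under $(c^o,\psi)$ and $(c',\mathrm{id})$ are within total variation distance $a/2$. The open balls of radius $a/(2\rho)$ around $c^o$ and $c'$ are disjoint. Under one of the two cameras, any estimator therefore errs by at least $a/(2\rho)$ with probability at least $(1-a/2)/2\ge1/4$. This proves the lower bound.

For every $\lambda\le1/\sigma$, inequality (14) shows that $y(c')$ is $(M,\lambda)$-related to $y^o$. The same holds on every subset of the points. Since $h(c')=h^o$, Lemma 2(a) shows that every subset has the same roughness at the two positions, within a constant factor.

Finally, if $Ma_0\le r/2$, then $|y_i^o-x|\ge r$ implies $|y_i(c')-x|\ge r/2$. Hence Assumption 3 passes to $c'$ with constants $(r/2,CB)$. ∎

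## Appendix D. Proof of Theorem 3

Constants in this appendix may depend on the scene. For a smooth surface, $1\le\rho_\lambda^x(c^o)\le\rho_\lambda(c^o)\le1+\|H\|_s$, which proves both assertions.

For the other scenes, put $T=\lambda\sqrt n$. Let $\beta=1$ for a cloud, and $\beta=1-(2j+1)/(2s)$ for an edge or crease. It suffices to show that, for a small fixed $r$,
$$
C^{-1}(1+T^\beta)\le\rho_\lambda^x(c^o)\le\rho_\lambda(c^o)\le C(1+T^\beta) \tag{15}
$$
for all $x$ and all $\lambda\le1/\sigma$.

For bounded $T$, this follows from (4). We may therefore assume that $b=T^{-1/s}$ is smaller than any given constant. Since $b\ge\sigma^{1/s}n^{-1/(2s)}$ and $s\ge3$, even sampling applies, for large $n$, to squares whose side is any fixed fraction of $b$.

**Upper bound.** For a cloud, use (4). Otherwise, let $H_b$ be a mollification of $H$ at scale $b$. Let $\chi_b$ equal one within distance $b$ of $\Gamma$ and zero beyond distance $3b$, with $|D^k\chi_b|\le Cb^{-k}$. Put
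$$
f=H+\chi_b(H_b-H).
$$
We have $|H_b-H|\le Cb^j$ and $|D^kH_b|\le Cb^{j-k}$ for $1\le k\le s$. By Leibniz's rule, the derivatives of $f$ up to order $s$ are $O(b^{j-s})$ within distance $3b$ of $\Gamma$. Elsewhere $f=H$. That neighbourhood has area $O(b)$ and contains $O(nb)$ points. Hence
$$
\|f\|_s^2+\lambda^2|h^o-f(y^o)|^2\le C\big(b^{2j+1-2s}+T^2b^{2j+1}\big)\le CT^{2\beta}.
$$

**Lower bound.** Fix $f\in H^s$. For an axis-parallel square $U\subset\Omega$ of side $b$, put
$$
\mathcal E_U=\int_U|D^sf|^2+\lambda^2\sum_{y_i^o\in U}\big(h_i^o-f(y_i^o)\big)^2.
$$
The Bramble–Hilbert lemma and Sobolev embedding [22] give a polynomial $P$ of degree less than $s$ with
$$
\sup_U|f-P|^2\le Cb^{2s-2}\int_U|D^sf|^2.
$$
Since $U$ contains $O(nb^2)$ points and $\lambda^2nb^{2s}=1$, it follows that
$$
\lambda^2\sum_{y_i^o\in U}\big(h_i^o-P(y_i^o)\big)^2\le C\mathcal E_U. \tag{16}
$$

We use two consequences of the equivalence of norms on polynomials of degree less than $s$. On a square, such a polynomial keeps its sign and half its maximum modulus throughout some subsquare of fixed relative size. Also, its maximum modulus on any subsquare of relative side $1/4$ is at least a fixed fraction of that on the whole square.

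*Cloud.* The polynomial $P-\bar h$ is nonnegative or nonpositive throughout a subsquare of $U$ of fixed relative size. There, one of the two evenly sampled sets has $|h_i^o-P(y_i^o)|\ge g$. By (16), $\mathcal E_U\ge T^2b^2/C$. For small $r$, there are at least $b^{-2}/C$ disjoint squares $U$ outside any disc of radius $r$. Summing over them and minimizing over $f$ gives $\rho_\lambda^x(c^o)\ge T/C$.

*Edge or crease.* Choose two disjoint compact subarcs of the distinguished arc, interior to its disc. Choose $r$ so that their distance exceeds $4r$. One of them is at distance at least $2r$ from $x$. We can place at least $b^{-1}/C$ disjoint squares $U$ with centres on that subarc, all outside the deleted disc.

For small $b$, two opposite corner squares of $U$, of side $b/4$, lie on opposite sides of the arc. Let $P_\pm$ be the Taylor polynomials of $H_\pm$ of degree $s-1$ at the centre of $U$. By the definition of the scene and compactness,
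$$
\sup_U|H_\pm-P_\pm|\le Cb^s,\qquad \sup_U|P_+-P_-|\ge b^j/C.
$$
For one choice of sign, therefore, $\sup_U|P-P_\pm|\ge b^j/(2C)$. By the two polynomial facts and $j<s$, we have $|P-H|\ge b^j/C'$ on a square of side at least $b/C'$ inside the corresponding corner. By (16), $\mathcal E_U\ge T^2b^{2j+2}/C''$. Summing over the squares and minimizing over $f$ gives
$$
\rho_\lambda^x(c^o)^2\ge T^2b^{2j+1}/C=T^{2\beta}/C.
$$

This proves (15), and hence Assumption 3. Setting $T=\sqrt n/\sigma$ gives the table. ∎
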